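# When the error series of a physics-informed neural network keeps its sign

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a physics-informed neural network (PINN) that solves $u'+f(u,t)=0$ can be expanded in a series that depends only on the network, its residual and the equation. Truncations of this series are used as approximate error bounds. In this work, we ask for which equations the odd terms of the series never change sign. We prove that this happens exactly when, up to a reflection, $\partial_u^2f$ is completely monotone in $u$, as in the equations of branching processes. These are also exactly the equations for which every even truncation is a one-sided bound, and those for which the last odd term controls the tail pointwise. For them we give an explicit two-sided bound and an exact convergence criterion. We also find the sharp condition for the third term alone. For Riccati equations with a quadratic coefficient of one sign, we obtain a bound that covers the whole domain of convergence.

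## 1 Introduction

PINNs (Lagaris et al., 1998; Raissi et al., 2019) can replace a numerical solver only if their error can be bounded without knowing the solution. Existing *a posteriori* results for ODEs mostly rely on: i) the structure of linear or weakly nonlinear equations (Liu et al., 2023), ii) Lipschitz or one-sided Lipschitz constants (Hillebrecht and Unger, 2022; Huseynov et al., 2026), and iii) verified enclosures (Tanaka and Yatabe, 2026).

Chantada et al. (2024) instead expand the error as $\eta_0+\eta_1+\cdots$ and stop when a term is small. They stress that the resulting bounds are approximate, and they give an exact one for the Riccati equation under a smallness condition. They also reject a pointwise comparison of the terms, because a term may change sign inside the domain. This raises a question that, to our knowledge, has not been asked: for which equations do the terms keep their sign, and what does a truncation then guarantee?

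The lowest order is classical. For convex $f$, linearization gives a one-sided bound (Kalaba, 1959), and convexity of the vector field corresponds to convexity of the flow (Keller-Ressel et al., 2010). Flows of Bernstein functions are generated by branching mechanisms (Silverstein, 1968; Gumenyuk et al., 2022). The forced equations describe Laplace functionals of branching processes (Li, 2011; Keller-Ressel and Mayerhofer, 2015). Equation (7) below is a version of that known fact, which we prove directly. Barnsley and Bessis (1979) used a similar representation to bound solutions of logistic elliptic equations with positive data.

In this work, we show that signs alone, for a single initial value problem, force this structure on $f$. We then use it to bound the tail by the last retained term, for residuals of arbitrary sign. We also show that the condition that follows convexity, at the next odd order, is that $(\partial_u^2f)^{2/3}$ be convex and nonincreasing.

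## 2 Methodology

Let $I=[t_0,t_1]$ and let $f\in C^\infty(\mathbb R\times I)$ be real. We consider

$$u'+f(u,t)=0,\qquad u(t_0)=u_0. \tag{1}$$

By a *network* we mean any smooth function $v$ on $I$. Its residual is $r=v'+f(v,t)$, its initial mismatch is $d=u_0-v(t_0)$, its loss is $L=|I|^{-1}\int_Ir^2dt+d^2$, and its error is $\eta=u-v$. With $F_n=\partial_u^nf(v,t)/n!$ and $q=\int_{t_0}^tF_1dt'$, the terms of Chantada et al. are

$$\eta_0=e^{-q}\Big[d-\int_{t_0}^te^qr\,dt'\Big],\qquad 
\eta_j=-e^{-q}\int_{t_0}^te^q\sum_{n=2}^{j+1}F_n\sum_{j_1+\dots+j_n=j+1-n}\eta_{j_1}\cdots\eta_{j_n}\,dt'. \tag{2}$$

We write $S_J=\sum_{j=0}^J\eta_j$. Their approximate bounds are $\tilde{\mathcal B}(t;P,J)=|S_P|+\sum_{j=P+1}^J|\eta_j|$.

We join the network to the solution through the family

$$w_\lambda'+f(w_\lambda,t)=(1-\lambda)r,\qquad w_\lambda(t_0)=v(t_0)+\lambda d, \tag{3}$$

so that $w_0=v$ and $w_1=u$. Matching powers of $\lambda$ reproduces Eq. (2). Hence

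$$\eta_j=\frac{1}{(j+1)!}\,\partial_\lambda^{\,j+1}w_\lambda\Big|_{\lambda=0}. \tag{4}$$

At fixed $v$, reversing $(d,r)$ reverses every even term. We therefore study the odd terms.

### 2.1 The sign of the terms in the general case

We say that $f$ is of *branching type* if

$$(-1)^n\partial_u^nf\ge0\quad\text{on }\mathbb R\times I\quad\text{for all }n\ge2. \tag{5}$$

By Bernstein's theorem, this is equivalent to

$$f(u,t)=A(t)+B(t)u+\int_{[0,\infty)}\frac{e^{-xu}-1+xu}{x^2}\,\nu_t(dx),\qquad\nu_t\ge0, \tag{6}$$

where the integrand is $u^2/2$ at $x=0$. The *reflection* replaces $u$, $v$ and $f(u,t)$ by $-u$, $-v$ and $-f(-u,t)$. It reverses $\eta$ and every $\eta_j$.

Below, "all data" means every subinterval of $I$ as training domain, with every initial value whose solution exists on that subinterval.

**Theorem 1.** *Suppose that the solution of Eq. (1) exists on $I$. The following are equivalent.*

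*(i) For every network with $v(t_0)=u_0$, no odd term takes both signs on $I$.*

*(ii) Either $f$ or its reflection is of branching type.*

*(iii) Either $\eta\le S_J$ for all even $J$, all data and all networks, or $\eta\ge S_J$ for all of them.*

*(iv) For all odd $J$, all data, all networks and all $t$, $\eta_J(t)=0$ implies $\eta(t)=S_J(t)$.*

*The equivalence persists if (iii) and (iv) are required only when $L<\delta_J$, for any thresholds $\delta_J>0$.*

In Appendix A we show that, for $f$ of branching type, there are positive measures $\mu_t$ on $\mathbb R$ such that

$$\eta(t)=\eta_0(t)-\int\frac{e^x-1-x}{x^2}\,\mu_t(dx),\qquad\eta_j(t)=-\int\frac{x^{j-1}}{(j+1)!}\,\mu_t(dx)\quad(j\ge1). \tag{7}$$

This gives (i), (iii) and (iv). The three converses are proved in Appendix B.

Statement (iii) needs neither a small loss nor a convergent series. Since $\tilde{\mathcal B}(t;P,J)\ge S_k$ for $P\le k\le J$, it gives $\eta\le\tilde{\mathcal B}(t;P,J)$ whenever $f$ is of branching type and $P<J$. The approximate bounds are thus rigorous wherever the network lies below the solution.

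Statement (iv) gives a limitation. Outside the class there is an odd order at which no bound on the tail can vanish with $\eta_J(t)$, however small the loss.

#### 2.1.1 A two-sided bound

Inside the class such a bound exists, under a hypothesis that does not depend on the order.

**Theorem 2.** *Let $f$ be of branching type.*

*(a) The series converges absolutely at $t$ if and only if both $u=w_1$ and $w_{-1}$ exist on $[t_0,t]$. Its sum is then $\eta(t)$.*

*(b) Suppose that $H>0$ satisfies*

$$\theta:=\frac2H\max_I|\eta_0|\le1,\qquad He^{-q(t)}\int_{t_0}^te^{q}f_{uu}(v-H,t')\,dt'<1\quad\forall t\in I. \tag{8}$$

*Then $u$ exists on $I$. For every odd $J$ and every $t$ with $\eta_J(t)\ne0$,*

$$\gamma^{-\theta}\le\frac{\eta(t)-S_{J-1}(t)}{\eta_J(t)}\le\gamma^{\theta},\qquad\gamma:=\frac{H\theta^{J+1}}{|\eta_J(t)|}\ge1. \tag{9}$$

In particular,

$$|\eta-S_J|\le(\gamma^\theta-1)|\eta_J|\le H\theta^{J+2}.$$

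For uniformly bounded networks, $H$ can be fixed and $\theta=O(\sqrt L)$. At a given order, the tail is then a small fraction of the last term, unless that term is exponentially small in $1/\theta$. The proof is in Appendix C.

#### 2.1.2 A single order

Applications use few terms, so one may ask what $\eta_3$ alone requires. The condition is

$$f_{uu}\ge0,\qquad f_{uuu}\le0,\qquad f_{uuuu}\ge0,\qquad f_{uuu}^2\le3f_{uu}f_{uuuu}. \tag{10}$$

Where $f_{uu}>0$, this says that $f_{uu}^{2/3}$ is convex and nonincreasing in $u$.

**Theorem 3.** *If Eq. (10) holds on $\mathbb R\times I$, then $\eta_3\le0$ and $\eta\le S_2$ for all data and all networks.*

*Conversely, let a smooth convex function $g(u)$ violate Eq. (10) somewhere, and let $\delta>0$. Then both conclusions fail for some $f=g(u)+Bu+A(t)$, some interval and initial value, and some network with $L<\delta$.*

The proof is in Appendix D. This class is strictly larger than that of Eq. (5). For example, $f_{uu}=(\sqrt{1+u^2}-u)^{3/2}$ satisfies Eq. (10). It is not completely monotone, because a nonconstant completely monotone function on $\mathbb R$ grows at least exponentially at $-\infty$.

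### 2.2 A sharp bound for a particular case

For the Riccati equation, $f=C(t)u^2+B(t)u+A(t)$, Theorem 1 shows that the odd terms keep their sign exactly when $C$ does. By reflection we take $C\ge0$. For odd $J$, define

$$\theta_J(t)=\Big[(J+1)\int_{t_0}^tC\,|\eta_J|\,dt'\Big]^{1/(J+1)}. \tag{11}$$

**Theorem 4.** *If $\theta_J(t)<1$, then $u$ exists on $[t_0,t]$, the series converges to $\eta$ there, and at time $t$*

$$S_{J-1}-\frac{|\eta_J|}{1-\theta_J}\le\eta\le S_{J-1}-\frac{|\eta_J|}{1+\theta_J}. \tag{12}$$

*Moreover $\theta_1\ge\theta_3\ge\cdots$, and the series converges at $t$ if and only if $\theta_J(t)<1$ for some odd $J$.*

One integral of the last term therefore certifies existence, convergence and the size of the tail. The proof is in Appendix E.

Equation (12) is never worse than the exact bound of Chantada et al. at the same odd order. Their Appendix B shows that $|\eta_j|\le R[RK(t-t_0)]^je^{-q_\downarrow}$, where $q_\downarrow=\int_{t_0}^t\min(0,F_1)dt'$, $K=\max_I|C|e^{-q_\downarrow}$, and $R$ is a weighted $L^1$ size of $(d,r)$. Inserting this estimate in Eq. (11) gives $\theta_J\le RK(t-t_0)$. Under their hypothesis $RK(t-t_0)<1$, we obtain

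$$|\eta-S_J|\le\frac{\theta_J|\eta_J|}{1-\theta_J}\le\frac{R[RK(t-t_0)]^{J+1}e^{-q_\downarrow}}{1-RK(t-t_0)},$$

and the last expression is their remainder.

## 3 Results

Here we apply the theorems to examples that can be checked in closed form. No networks were trained.

First, we consider the two test equations of Chantada et al. Their cosmological equation is a Riccati equation with $C=1$. Its odd terms are nonpositive for every network, and Theorem 4 applies. Their other equation has $f=2u^2-8u-40u/(1+u^2)$, so $f_{uu}(1)=24$ and $f_{uu}(-1)=-16$. It lies outside the class.

Among polynomials in $u$, the class contains only the Riccati equations with $C$ of one sign, because a nonnegative nonincreasing polynomial on $\mathbb R$ is constant. A nonpolynomial member is the thermal explosion model $u'=\kappa e^u-u$ with $\kappa>0$. Its even truncations are lower bounds.

To test Theorem 4, take $u'+u^2=1$, $u(0)=0$ and $v=0$ on $[0,T]$. Then $\eta=\tanh t$, and the terms are $t,\ -t^3/3,\ 2t^5/15,\ -17t^7/315,\dots$

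| Method | Covers $[0,T]$ for |
|---|---|
| Chantada et al., any $J$ | $T<1$ |
| Eq. (12), $J=1$ | $T<6^{1/4}\approx1.565$ |
| Eq. (12), $J=3$ | $T<(630/17)^{1/8}\approx1.57077$ |
| Convergence of the series | $T<\pi/2\approx1.57080$ |

The gain is unbounded for oscillating residuals. For $u'+u^2=\epsilon\omega\cos\omega t$ on $[0,1]$, with $u(0)=0$ and $v=0$, we have $\eta_0=\epsilon\sin\omega t$. Thus $\theta_1\le\epsilon$ for every $\omega$, while $RK\sim2\epsilon\omega/\pi$ as $\omega\to\infty$.

Finally, take $u'+u^2=0$, $t_0=0$ and $v=0$. Then $\eta_j=u_0(-u_0t)^j$ and $\theta_J=|u_0|t$. The upper bound in Eq. (12) is attained for $u_0>0$ and the lower bound for $u_0<0$, so both are sharp. For $u_0<0$ and $0<t<1/|u_0|$, every $\tilde{\mathcal B}(t;P,J)$ is strictly smaller than $|\eta|$. The approximate bounds are thus guaranteed on one side only.

## 4 Conclusions and future work

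In this work, we determined the first-order ODEs for which the odd terms of the PINN error series keep their sign. The same equations are singled out by one-sided truncations and by pointwise control of the tail. For them, we turned the last retained term into an exact two-sided bound.

Our negative results concern pointwise control, and they do not exclude bounds based on $\max_I|\eta_J|$ for other equations. Our bounds assume that the integrals are evaluated exactly. We leave open the analogue of Eq. (10) for a single odd order $J\ge5$, and the classification for systems.

## Appendix A. Representing $\eta(t)$

A real symmetric matrix $X$ is *conditionally positive* if $c^TXc\ge0$ whenever $\sum c_i=0$. Functions act on matrices entrywise. We use two classical results.

- **Schoenberg** (Berg et al., 1984, Ch. 3). If $X$ is conditionally positive, then $e^{xX}$ is positive semidefinite for all $x>0$.
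- **Bernstein–Widder** (Akhiezer, 1965, Ch. 5). Let $h$ be continuous on an open interval, with all matrices $[h((\lambda_i+\lambda_k)/2)]$ positive semidefinite. Then $h(\lambda)=\int_{\mathbb R}e^{\lambda x}\mu(dx)$ on that interval, for some positive measure $\mu$.

Let $f$ be convex in $u$, and let $D_t$ be the open set of real $\lambda$ for which $w_\lambda$ exists on $[t_0,t]$. The function $z_\lambda=v+\lambda\eta_0-w_\lambda$ vanishes at $t_0$ and satisfies

$$(e^qz_\lambda)'=e^q\big[f(w_\lambda,t)-f(v,t)-F_1(w_\lambda-v)\big]\ge0. \tag{13}$$

Hence $w_\lambda\le v+\lambda\eta_0$. If $\lambda$ lies between two points of $D_t$, the corresponding convex combination of their solutions is a subsolution of Eq. (3), and it bounds $w_\lambda$ from below. Therefore $D_t$ is an interval.

Now let $f$ be of branching type. We first note that

$$X\text{ conditionally positive},\quad\textstyle\sum c_i=0,\quad c^TXc=0\quad\Longrightarrow\quad c^Tf(-X,s)c\ge0. \tag{14}$$

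Indeed, the constant and linear terms in Eq. (6) contribute zero. For $x>0$ the integrand contributes $x^{-2}c^Te^{xX}c$, which is nonnegative by Schoenberg's theorem. The case $x=0$ follows by continuity.

Fix $\lambda_1,\dots,\lambda_m\in D_t$ with $m\ge2$, and set $Y_{ik}(s)=-w_{(\lambda_i+\lambda_k)/2}(s)$ for $s\le t$. Let $c$ range over the unit vectors with $\sum c_i=0$. Terms affine in $\lambda$ contribute zero to the quadratic form, so Eq. (3) gives

$$c^TY(t_0)c=0,\qquad(c^TYc)'=c^Tf(-Y,s)c.$$

The residual has dropped out, whatever its sign.

We use the first-contact argument familiar from matrix maximum principles. Choose $M$ larger than the maximum of $|f_u|$ within distance $1$ of the entries of $-Y$. Put $X=Y+\epsilon e^{M(s-t_0)}\mathrm{Id}$, with $0<\epsilon\le e^{-M(t-t_0)}$.

At $t_0$ we have $c^TXc>0$ for all $c$. Suppose that there is a first time $s\le t$ at which $c^TXc=0$ for some $c$. Then $X(s)$ is conditionally positive, and Eq. (14) gives

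$$0\ge(c^TXc)'=c^Tf(-Y,s)c+M\epsilon e^{M(s-t_0)}>c^Tf(-X,s)c\ge0.$$

This is impossible. Letting $\epsilon\to0$ shows that $Y(t)$ is conditionally positive.

Apply this to the points $\lambda_i$ and $\lambda_i+\delta$, with weights $-c_i/\delta$ and $c_i/\delta$ for arbitrary real $c_i$, and let $\delta\to0$. The function $-\partial_\lambda^2w_\lambda(t)$ then satisfies the hypothesis of the Bernstein–Widder theorem. Thus

$$-\partial_\lambda^2w_\lambda(t)=\int e^{\lambda x}\mu_t(dx),\qquad\lambda\in D_t. \tag{15}$$

Together with Eq. (4), this gives Eq. (7). For odd $J$, Taylor's formula reads

$$w_\lambda=v+\sum_{j<J}\lambda^{j+1}\eta_j-\lambda^{J+1}Q(\lambda),\qquad Q(\lambda)=\int_0^1\frac{(1-s)^J}{J!}\int x^{J-1}e^{s\lambda x}\mu_t(dx)\,ds. \tag{16}$$

Since $x^{J-1}\ge0$, the function $Q$ is either identically zero or everywhere positive on $D_t$. Also $Q(0)=-\eta_J$ and $Q(1)=S_{J-1}-\eta$. Hence (ii) implies (i), (iii) and (iv).

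## Appendix B. Recovering $f$ from the signs

Let $\phi_{a,b}(y)$ be the value at time $b\ge a$ of the solution that equals $y$ at time $a$. Solutions are ordered, so its domain is an open interval. Derivatives of $\phi$ are taken in $y$. We have

$$\phi_{a,b}'(y)=\exp\Big[-\int_a^bf_u(\phi_{a,s}(y),s)\,ds\Big],\qquad\phi_{a,b}^{(n)}(y)=-(b-a)\,\partial_u^nf(y,a)+o(b-a)\quad(n\ge2). \tag{17}$$

On the training domain $[a,b]$, take the network $\phi_{a,t}(y)$ and the initial value $y+d$. Then $L=d^2$ and

$$w_\lambda(b)=\phi_{a,b}(y+\lambda d),\qquad\eta_j(b)=\frac{\phi_{a,b}^{(j+1)}(y)}{(j+1)!}\,d^{j+1}. \tag{18}$$

**Lemma.** *Let $f_{uu}\ge0$ and let $N$ be even. Suppose that no $\phi_{a,b}^{(n)}$ with even $n$, $2\le n\le N$, takes both signs. Then $(-1)^n\partial_u^nf\ge0$ for all $2\le n\le N$.*

*Proof.* Convexity gives $u'\le-f(0,t)-f_u(0,t)u$, so no solution escapes to $+\infty$. The domain of $\phi=\phi_{a,b}$, if nonempty, is therefore unbounded above. By Eq. (17), $\phi'$ is positive and nonincreasing. Thus $h=-\phi''$ is nonnegative and integrable at $+\infty$.

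Suppose that $h''$ has one sign. If $h$ is concave, then it is nondecreasing, because it is nonnegative on a half-line. Integrability then forces $h=0$. So $h$ is convex in every case. Integrability now gives $h'\le0$, and hence $h''\ge0$ is itself integrable at $+\infty$.

Repeating the argument with $h''$ in place of $h$ gives $(-1)^n\phi^{(n)}\le0$ for $2\le n\le N$. Letting $b\downarrow a$ in Eq. (17) completes the proof. ∎

### B.1 From (iii) to (ii)

After a reflection, $\eta\le S_J$ for all even $J$. Apply this to Eq. (18), divide by $d^{J+2}$, and let $d\to0$. We obtain $\phi_{a,b}^{(J+2)}\le0$. The case $J=0$ gives $f_{uu}\ge0$ by Eq. (17), and the Lemma applies for every $N$.

### B.2 From (i) to (ii)

The function $Z=w_\lambda-(1-\lambda)v$ satisfies

$$Z'=(1-\lambda)f(v,t)-f\big((1-\lambda)v+Z,t\big),\qquad Z(t_0)=\lambda u_0. \tag{19}$$

For $j\ge1$, its coefficient of $\lambda^{j+1}$ is $\eta_j$. Equation (19) does not contain $v'$, so it defines $\eta_j[v]$ for every piecewise continuous $v$.

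The coefficients of $Z$ solve a triangular system of linear ODEs that depends continuously on $(v,t)$. By induction and dominated convergence, $\eta_j[v_k]\to\eta_j[v]$ uniformly when $v_k\to v$ boundedly almost everywhere. Every piecewise continuous function is such a limit of networks with $v_k(t_0)=u_0$. Hence (i) extends to piecewise continuous $v$. (This continuity also shows that (i) may be restricted to a uniformly dense family, such as $\tanh$ networks.)

Suppose that $v=u$ on $[t_0,a)$ and $v=\phi_{a,t}(y)$ on $[a,b]$. Then $Z=\lambda u$ up to time $a$, so Eq. (18) holds with $d=u(a)-y$. We call this an *excursion*.

Fix an odd $j$. We claim that the sign of $\eta_j$ does not depend on $v$. We may assume that $f_{uu}\not\equiv0$, since otherwise (ii) holds. Let $\sigma$ be the infimum of the times at which $f(\cdot,t)$ is not affine. Before $\sigma$, the function $v$ cancels from Eq. (19).

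Suppose that $\eta_j[v_+](t_+)>0>\eta_j[v_-](t_-)$. By this cancellation and continuity, both inequalities persist when we replace $v_\pm$ by $u$ on $[t_0,\sigma+\epsilon]$, for small $\epsilon$. Choose $s_*\in(\sigma,\sigma+\epsilon)$ and $y_*\ne u(s_*)$ with $f_{uu}(y_*,s_*)\ne0$.

There are $a<b$ arbitrarily near $s_*$, and $y$ arbitrarily near $y_*$, with $\phi_{a,b}^{(j+1)}(y)\ne0$. Otherwise all these maps would be polynomials of degree at most $j$ near $y_*$. Each has degree at least $2$, by the first formula in Eq. (17). But subdividing $[a,b]$ writes $\phi_{a,b}$ as a composition of $j$ such maps, which has degree at least $2^j>j$.

Insert this excursion into both $v_+$ and $v_-$. If it is short enough, the inequalities at $t_\pm$ persist. By Eq. (18), $\eta_j[v_+](b)=\eta_j[v_-](b)\ne0$. One of the two terms therefore takes both signs, contrary to (i). This proves the claim.

Now apply the claim to all excursions. For each even $n$, the sign of $\phi_{a,b}^{(n)}(y)$ is independent of $a$, $b$ and $y$; the point $y=u(a)$ follows by continuity. The case $n=2$ gives $f_{uu}\ge0$ after a reflection, and the Lemma gives (ii).

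### B.3 From (iv) to (ii)

Let $n\ge2$ be even and $\phi_{a,b}^{(n)}(y)=0$. By Eq. (18) and (iv), $\phi_{a,b}$ is a polynomial of degree less than $n$ near $y$. The zero set of $\phi_{a,b}^{(n)}$ is thus open and closed, so this derivative vanishes either everywhere or nowhere. By the Lemma, it remains to show that $f_{uu}$ has one sign.

Suppose that it takes both signs. If $f_{uu}(y,a)>0$ with $a<t_1$, then $\phi_{a,b}''(y)<0$ for $b$ slightly larger than $a$. Hence $\phi_{a,b}''(u(a))<0$, and Eq. (17) gives $f_{uu}(u(s),s)>0$ for some $s$. The same argument applies to the negative sign. So $f_{uu}$ takes both signs along $u$.

From here on, $F_n$ and $q$ are evaluated along $u$. Choose nonzero smooth bumps $\chi_1,\chi_2,\chi_3\ge0$, with disjoint supports in $(t_0,t_1)$, in this order. Choose them so that $F_2$ has one strict sign on the first two supports and the opposite strict sign on the third.

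Put $\chi=\alpha\chi_1+\beta\chi_2+\kappa\chi_3$ and $v=u-\epsilon\chi$. Then $d=0$, $r=O(\epsilon)$ and $\eta_0=\epsilon\chi+O(\epsilon^2)$. Smooth dependence on the forcing gives $\partial_\lambda^4w_\lambda=O(\epsilon^4)$ for $\lambda\in[0,1]$. By Eq. (2), at time $t_1$,

$$e^q\eta_1=-\epsilon^2P_2+O(\epsilon^3),\qquad e^q(\eta-S_1)=\epsilon^3P_3+O(\epsilon^4),$$

locally uniformly in $(\alpha,\beta,\kappa)$, where

$$P_2=\int_Ie^qF_2\chi^2dt,\qquad P_3=-\int_Ie^qF_3\chi^3dt+2\int_IF_2\chi\Big[\int_{t_0}^te^qF_2\chi^2dt'\Big]dt.$$

Fix $\alpha\ne0$ and $\beta=\pm1$. As a function of $\kappa>0$, $P_2$ has a simple zero $\kappa_0$, which is the same for both values of $\beta$. Hence $\eta_1(t_1)=0$ for some $\kappa_\epsilon\to\kappa_0$. Statement (iv) then forces $P_3(\alpha,\pm1,\kappa_0)=0$. However,

$$P_3(\alpha,1,\kappa_0)-P_3(\alpha,-1,\kappa_0)=\text{const}+4\alpha^2\int_IF_2\chi_2\,dt\int_Ie^qF_2\chi_1^2\,dt,$$

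where the constant depends on neither $\alpha$ nor $\kappa_0$. The right side is nonzero for large $\alpha$, a contradiction.

Sections B.1 and B.3 used only networks of arbitrarily small loss. This completes the proof of Theorem 1.

## Appendix C. Obtaining the two-sided bound

By Eq. (15), $w_\lambda(t)$ extends holomorphically to the strip $\operatorname{Re}\lambda\in D_t$. Its Taylor series therefore converges to it absolutely for $|\lambda|<\operatorname{dist}(0,\partial D_t)$. This includes $\lambda=1$ when $\pm1\in D_t$.

Conversely, let $\sum|\eta_j(t)|<\infty$. Suppose that a point $\lambda_*$ of $\partial D_t$ nearest to $0$ has $|\lambda_*|\le1$. Then $w_\lambda(t)$ is bounded for $|\lambda|<|\lambda_*|$. By Eq. (13), $e^qz_\lambda$ is nonnegative and nondecreasing in time, so these $w_\lambda$ are uniformly bounded on $[t_0,t]$. By continuous dependence, $w_{\lambda_*}$ obeys the same bound while it exists. Hence $\lambda_*\in D_t$, a contradiction. This proves (a).

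For (b), we may assume that $\theta>0$, since otherwise $u=v$. Let $\Lambda=1/\theta$ and $|\lambda|\le\Lambda$, so that $|\lambda\eta_0|\le H/2$.

While $|w_\lambda-v|\le H$, the bracket in Eq. (13) is at most $\tfrac12H^2f_{uu}(v-H,t)$, because $f_{uu}$ is nonincreasing. Equation (8) then gives $0\le z_\lambda<H/2$, and so $|w_\lambda-v|<H$. By continuation these bounds hold on all of $I$. In particular, $u$ exists.

Add Eq. (16) at $\lambda=\Lambda$ and $\lambda=-\Lambda$. The even terms cancel and the odd terms are nonpositive, so

$$\Lambda^{J+1}\big[Q(\Lambda)+Q(-\Lambda)\big]\le z_\Lambda+z_{-\Lambda}\le H.$$

Thus $Q(\pm\Lambda)\le\gamma Q(0)$. By Hölder's inequality, $\ln Q$ is convex. It follows that $\gamma\ge1$ and

$$Q(1)\le Q(0)^{1-\theta}Q(\Lambda)^\theta,\qquad Q(0)^{1+\theta}\le Q(1)\,Q(-\Lambda)^\theta.$$

These inequalities give $\gamma^{-\theta}\le Q(1)/Q(0)\le\gamma^\theta$, which is Eq. (9). The tail estimate follows from $1-\gamma^{-\theta}\le\gamma^\theta-1\le\theta\gamma$.

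## Appendix D. Obtaining the condition for $\eta_3$

Set $y_{j+1}=-e^q\eta_j$ and $c_n=(-1)^nF_ne^{-(n-1)q}$. Equation (10) gives $c_2,c_3,c_4\ge0$ and $c_3^2\le4c_2c_4$. Equation (2) becomes

$$y_2'=c_2y_1^2,\qquad y_3'=c_3y_1^3+2c_2y_1y_2,\qquad y_4'=c_4y_1^4+3c_3y_1^2y_2+c_2(y_2^2+2y_1y_3),$$

with zero initial values.

Fix $t$, and let $G(s)=\int_s^tc_2y_1\,dt'$ and $E=2y_1G-y_2$. Differentiating $y_4+2Gy_3+4G^2y_2$ and integrating over $[t_0,t]$ gives

$$y_4(t)=\int_{t_0}^t\Big[\big(c_4y_1^4+c_3y_1^2E+c_2E^2\big)+4c_3y_1^2y_2\Big]ds. \tag{20}$$

The parenthesis is a nonnegative quadratic form in $(y_1^2,E)$, and $y_2\ge0$. Hence $\eta_3\le0$.

Since $D_t$ is an interval, each $w_\lambda$ with $0\le\lambda<1$ exists and is itself a network. Its term of index $3$ is $(1-\lambda)^4\partial_\lambda^4w_\lambda/24$. Therefore $\partial_\lambda^4w_\lambda\le0$ on $[0,1)$, and Taylor's formula gives $\eta\le S_2$.

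For the converse, suppose first that $g'''>0$ or $g''''<0$ somewhere. The Lemma, with $f=g$ and $N=4$, shows that some $\phi_{a,b}^{(4)}(y)$ is positive. Equation (18) with small $d$ then violates both conclusions.

Otherwise $g'''^2>3g''g''''$ at some point $v_*$. There $g'''<0$, and convexity forces $g''>0$. Take $v\equiv v_*$ and $B=-g'(v_*)$. Then $q=0$ and the $c_n$ are constant. By choosing $A(t)$ and $u_0$, we can make $y_1$ any smooth function.

After rescaling time, we have $c_2=1$, $c_3>0$ and $c_4<c_3^2/4$. Put $G_0=c_3/4$ and fix $G_1\in(0,G_0)$. We build $y_1$ in three stages, tracking $G'=-y_1$ and $y_2'=y_1^2$, and we end the interval when $G=0$.

1. Start from $G=G_0-\epsilon$ and take $y_1=-1$ for a time $\epsilon$. At the end, $G=G_0$ and $y_2=\epsilon$. Since $E=-2G_0+O(\epsilon)$, this stage contributes $\epsilon(c_4-c_3^2/4)+O(\epsilon^2)$ to Eq. (20).

2. Take $y_1=y_2/(2G)$ until $G=G_1$. This takes finite time, because $y_1\ge\epsilon/(2G_0)$. Here $E=0$ and $y_2^2G$ is constant, so $y_2$ ends at $\bar y=\epsilon\sqrt{G_0/G_1}$.

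3. Keep $y_1=\bar y/(2G_1)$ until $G=0$. This lasts $2G_1^2/\bar y$, and $|E|\le3\bar y/2$ throughout. Hence $\int E^2ds\le\frac92\epsilon G_0^{1/2}G_1^{3/2}$.

In the last two stages, $y_1$, $y_2$, $E$ and $\int y_1^2ds$ are all $O(\epsilon)$ for fixed $G_1$. The remaining terms of Eq. (20) are therefore $O(\epsilon^2)$, and

$$y_4(t)\le\epsilon\Big[c_4-\frac{c_3^2}{4}+\frac92G_0^{1/2}G_1^{3/2}\Big]+O(\epsilon^2).$$

This is negative if we choose first $G_1$ and then $\epsilon$ small. It stays negative when $y_1$ is smoothed, so $\eta_3(t)>0$.

Finally, multiply $(d,r)$ by a small $\tau>0$, adjusting $u_0$ and $A$. The loss becomes $O(\tau^2)$, and $\eta-S_2$ becomes $\tau^4\eta_3+O(\tau^5)>0$. This proves Theorem 3.

## Appendix E. Obtaining the Riccati bound

We combine two classical tools: the positivity identity for strings with a sign-changing weight (see Eckhardt and Kostenko, 2016), and the Euler–Rayleigh method of locating a first zero by power sums.

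For $\lambda\in\mathbb C$, solve

$$\psi'=Cp,\qquad p'=-F_1p-\lambda r\psi,\qquad\psi(t_0)=1,\quad p(t_0)=\lambda d.$$

Then $w_\lambda-v=p/\psi$ until $\psi$ first vanishes. Both $\psi$ and $p$ are entire in $\lambda$. They have order at most $1/2$, by Grönwall's inequality applied to $(\psi,p/\sqrt{|\lambda|})$.

Integrating $(e^qp\bar\psi)'=e^q(C|p|^2-\lambda r|\psi|^2)$ gives

$$\operatorname{Im}\frac{e^qp\bar\psi}{\lambda}=-\frac{\operatorname{Im}\lambda}{|\lambda|^2}\int_{t_0}^te^qC|p|^2dt'. \tag{21}$$

If $\psi(t)=0$ for a nonreal $\lambda$, then $Cp\equiv0$ on $[t_0,t]$, and so $\psi\equiv1$. This is a contradiction, so all zeros are real. Hadamard's factorization gives $\psi(t)=\prod_k(1-\lambda x_k)$, with real $x_k$ and $\sum|x_k|<\infty$. Put $\rho=\max|x_k|$, or $\rho=0$ if there are no zeros.

By Eq. (21), the function $W=-p/(\lambda\psi)$ has nonnegative imaginary part in the upper half-plane. It is also real and analytic on $(-1/\rho,1/\rho)$. Every such function has the Nevanlinna representation

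$$W(\lambda)=W(0)+\int_{[-\rho,\rho]}\frac{\lambda}{1-\lambda x}\,m(dx),$$

with $m$ finite and positive (Donoghue, 1974, Ch. II). Consequently $\eta_j(t)=-\int x^{j-1}m(dx)$ for $j\ge1$.

For small $\lambda$, we have $\ln\psi(t)=\int_{t_0}^tC(w_\lambda-v)\,dt'$. Comparing the coefficients of $\lambda^{J+1}$ for odd $J$ gives

$$\sum_kx_k^{J+1}=-(J+1)\int_{t_0}^tC\eta_J\,dt'=\theta_J(t)^{J+1}.$$

Thus $\theta_J(t)$ is the $\ell^{J+1}$ norm of $(x_k)$, and it decreases to $\rho$ as $J\to\infty$.

Suppose that $\theta_J(t)<1$. Since $\theta_J$ is nondecreasing in time, $\psi$ has no zero with $|\lambda|\le1$ at any time in $[t_0,t]$. So $u$ exists there and the series converges to $\eta$. Moreover,

$$S_{J-1}-\eta=\int\frac{x^{J-1}}{1-x}\,m(dx).$$

Equation (12) follows because $x^{J-1}\ge0$ and $|x|\le\rho\le\theta_J$.

If instead $\theta_J(t)\ge1$ for all odd $J$, then $\rho\ge1$. The functions $\psi$ and $p$ cannot vanish together, so $W$ has a pole at $1/\rho$ or $-1/\rho$. Hence $m$ has an atom at $\rho$ or $-\rho$. The odd terms then do not tend to zero, and the series diverges. This proves Theorem 4.
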